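\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathop{\rm Sp}\nolimits}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}
\newcommand{\osc}{\mathop{\rm osc}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Spectral sets of arbitrary shape:\\ pseudospectra and beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a bounded Hilbert space operator and $X$ any compact set containing its spectrum.
We prove that $X$ is a complete $M$-spectral set for $A$ if $\|q(A)x\|$ and $\|q(A)^*x\|$
are within a factor $M$ of each other for every vector $x$ and every quadratic polynomial $q$ with both zeros
outside $X$. The shape and connectivity of $X$ play no role, and polynomials of degree one
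would not suffice. It follows that the $\epsilon$-pseudospectrum is a complete $K$-spectral set with
$K=1+2\|A^*A-AA^*\|/\epsilon^2$. This bound involves neither the dimension nor the length of the boundary,
and its exponent is optimal. We also attach to every operator a set which is $K$-spectral with an absolute constant
and reduces to the spectrum when the operator is normal. Finally, we show that the $r$-neighborhood of a
compact complete $K$-spectral set for $A$ is a complete $K'$-spectral set for $A+E$ if $K\|E\|<r$,
with $K'$ depending only on $K$ and $\|E\|/r$.
\end{abstract}

\paragraph{Mathematical subject classifications\,:} 47A25 ; 47A10 ; 47A55 ; 65F10

\noindent{\bf Keywords\,:} spectral set, pseudospectrum, Dirichlet integral

\section{Introduction}
Let $A$ be a bounded linear operator on a complex Hilbert space $H$. A compact set $X\subset\C$ containing the
spectrum $\Sp(A)$ is called a $K$-spectral set for $A$ if
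\begin{equation}\label{eq:K}
\|f(A)\|\leq K\max_{z\in X}\|f(z)\|
\end{equation}
for all rational functions $f$ with poles off $X$. It is a {\em complete} $K$-spectral set if \eqref{eq:K} holds for
matrix-valued rational functions of every size. By Runge's theorem, \eqref{eq:K} then extends to functions holomorphic near $X$.
Throughout we write
\[
R(z):=(zI-A)^{-1},\qquad D:=A^*A-AA^* .
\]

The closure of the numerical range is a $2$-spectral set \cite{jin,schw}. Being convex, it cannot detect gaps in the spectrum,
and it may contain the origin when $A$ is invertible. The most widely used nonconvex substitute is the pseudospectrum
\[
\Lambda_\epsilon(A):=\Sp(A)\cup\{z\notin\Sp(A):\|R(z)\|\geq 1/\epsilon\}.
\]
When its boundary has finite length $L_\epsilon$, the Cauchy formula gives $K=L_\epsilon/(2\pi\epsilon)$, see \cite{TE}.
For a normal matrix with $n$ eigenvalues more than $2\epsilon$ apart, this value is $n$, whereas the best constant is $1$.

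Crouzeix and Greenbaum \cite{CG2019,CG2026} treat a nonconvex region $\Omega$ by means of the double layer potential.
They obtain $K=\max(\rho,1+\sqrt{\rho/2})$ with $\rho=2-\int_{\partial\Omega}\lambda(s)\,ds$, where $\lambda(s)$ is a lower bound for the
operator-valued kernel. The result is sharp for an annulus, but the constant accumulates along the boundary. Removing $m$ disks from the
numerical range gives up to $2+2m$, and on pseudospectra and similar regions the bound is often no better than the Cauchy bound
\cite{GW2024}, \cite[Section 4.5]{CG2026}. The criteria in \cite{BBC,DEY,PT} likewise concern regions of a prescribed type,
such as intersections of finitely many disks or domains with regular boundary.

In this paper we give a criterion which applies to every compact set, with a constant that does not depend on its geometry.
It compares $A$ with $A^*$ on polynomials of degree two.

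\begin{theorem}\label{th}
Let $X\subset\C$ be a compact set containing $\Sp(A)$. Assume that
\begin{equation}\label{eq:hyp}
\|q(A)^*x\|\leq M_1\|q(A)x\|\quad\text{and}\quad\|q(A)x\|\leq M_2\|q(A)^*x\|\qquad(x\in H)
\end{equation}
for all polynomials $q(z)=(z-\xi)(z-\eta)$ with $\xi,\eta\notin X$. Then $X$ is a complete $K$-spectral set for $A$ with
\[
K=\sqrt{M_1M_2}.
\]
If $\Sp(A)$ lies in the interior of $X$, it suffices to assume \eqref{eq:hyp} for $\xi,\eta\in\partial X$.
\end{theorem}

We deduce that, for every bounded operator, $\Lambda_\epsilon(A)$ is a complete $(1+2\|D\|/\epsilon^2)$-spectral set (Theorem \ref{th:pseudo}).
A similar bound holds with $\|D\|^{1/2}$ replaced by the distance from $A$ to a normal operator (Theorem \ref{th:normal}).
We also obtain a scale-invariant family of sets which have absolute constants and reduce to the spectrum when $A$ is normal
(Theorem \ref{th:sigma}), and a perturbation theorem for arbitrary compact complete $K$-spectral sets (Theorem \ref{th:stable}).
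The exponents in the two pseudospectral bounds cannot be lowered, and Theorem \ref{th} becomes false if $q$ is taken of degree one
(Theorem \ref{th:sharp}). These results do not replace the numerical range, since our sets need not be contained in it. Nor do they
always improve on the Cauchy bound when $\epsilon$ is much smaller than $\|D\|^{1/2}$.

Comparisons between $A$ and $A^*$ are known to yield a bounded functional calculus on particular regions. For instance, an injective sectorial operator with
$\|Ax\|\approx\|A^*x\|$ has a bounded $H^\infty$ calculus on sectors \cite{yagi,mcintosh}. For operators with small $\|D\|$,
Filonov and Kachkovskiy \cite{FK} estimate polynomials by their supremum plus an error term that depends on the polynomial.

\section{Proof of Theorem \ref{th}}

We first consider a bounded open set $\Omega\supset\Sp(A)$ whose boundary is a finite union of disjoint $C^\infty$ Jordan curves;
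$\Omega$ need not be connected. Let $L^2_a(\Omega)$ be the space of holomorphic functions that are square integrable for the area measure $d^2z$,
and let $(e_j)$ be an orthonormal basis of it. We set
\[
\|x\|_+^2:=\sum_j\|e_j(A)x\|^2,\qquad \|x\|_-^2:=\sum_j\|e_j(A)^*x\|^2 .
\]
Thus $\|x\|_+$ is the Hilbert--Schmidt norm of the map $g\mapsto g(A)x$, and it does not depend on the basis.
The plan is to express both norms as Dirichlet integrals of the resolvent, and then to compare them using \eqref{eq:hyp}.

Given $x\in H$, let $u,v:\C\to H$ be the continuous functions which are harmonic in $\Omega$ and satisfy
\[
u(z)=R(z)x,\qquad v(z)=R(z)^*x\qquad (z\notin\Omega).
\]
They are smooth up to $\partial\Omega$ from either side, as one sees by applying the scalar Schauder estimates to $\langle u,y\rangle$ and $\langle v,y\rangle$.

\begin{lemma}\label{lem:energy}
The norms $\|\cdot\|_\pm$ are equivalent to the norm of $H$, and
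\[
\int_\C\|\nabla u\|^2\,d^2z=4\pi^2\|x\|_+^2,\qquad \int_\C\|\nabla v\|^2\,d^2z=4\pi^2\|x\|_-^2 .
\]
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth function equal to $0$ near $\Sp(A)$ and to $1$ near $\C\setminus\Omega$. The function $u-\chi Rx$ is smooth on
$\overline\Omega$ and vanishes on $\partial\Omega$, so it is a limit in $H^1(\Omega;H)$ of smooth functions with compact support.
Hence, for $g\in L^2_a(\Omega)$,
\begin{equation}\label{eq:repr}
\int_\Omega g\,\bar\partial u\,d^2z=\int_\Omega g\,(\bar\partial\chi)\,Rx\,d^2z=\pi\,g(A)x ,
\end{equation}
where the last equality follows from the Stokes and Cauchy formulae. By Bessel's inequality it gives $\|x\|_+\leq C\|x\|$.
Taking a constant as first basis element gives $\|x\|_+^2\geq\|x\|^2/{\rm area}(\Omega)$.

Since $u$ is harmonic in $\Omega$, the function $\bar\partial u$ is antiholomorphic there. By \eqref{eq:repr} its coefficients in the basis
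$(\bar e_j)$ are $\pi e_j(A)x$. Outside $\overline\Omega$ it vanishes. Parseval's identity yields
\[
\int_\C\|\bar\partial u\|^2\,d^2z=\pi^2\|x\|_+^2 .
\]
We also have $\int_\C\|\partial u\|^2\,d^2z=\int_\C\|\bar\partial u\|^2\,d^2z$. Indeed, by the Stokes formula the difference is a sum of boundary terms.
Those on the two sides of $\partial\Omega$ cancel, because they involve only $u$ and its tangential derivative.
The one at infinity vanishes, because $u=O(|z|^{-1})$ and $\nabla u=O(|z|^{-2})$.
The first identity now follows from $\|\nabla u\|^2=2\|\partial u\|^2+2\|\bar\partial u\|^2$.

For $v$ and $\|\cdot\|_-$, apply this to $A^*$ on the reflected set $\{\bar z:z\in\Omega\}$, with the basis $\overline{e_j(\bar z)}$.
\end{proof}

The next lemma is a consequence of the Douglas formula for the Dirichlet integral \cite{doob}. We include a direct proof.

\begin{lemma}\label{lem:douglas}
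Let $O$ be a bounded domain with $C^\infty$ boundary. Let $u,v:\overline O\to H$ be smooth, and harmonic in $O$. If
$\|v(\xi)-v(\eta)\|\leq M\|u(\xi)-u(\eta)\|$ for all $\xi,\eta\in\partial O$, then
\[
\int_O\|\nabla v\|^2\,d^2z\leq M^2\int_O\|\nabla u\|^2\,d^2z .
\]
\end{lemma}

\begin{proof}
Let $\omega_z$ be the harmonic measure of $O$ at $z$, and put
\[
V_u(z):=\frac12\iint\|u(\xi)-u(\eta)\|^2\,d\omega_z(\xi)\,d\omega_z(\eta)=\int\|u\|^2\,d\omega_z-\|u(z)\|^2 .
\]
The second expression shows that $V_u$ is smooth on $\overline O$, vanishes on $\partial O$, and satisfies $\Delta V_u=-2\|\nabla u\|^2$.
The first shows that $h:=M^2V_u-V_v\geq0$. Since $h=0$ on $\partial O$, its outward normal derivative is nonpositive.
Therefore $\int_O\Delta h\,d^2z\leq0$, which is the assertion.
\end{proof}

Assume now that \eqref{eq:hyp} holds for $\xi,\eta\in\partial\Omega$, and write $Q=q(A)$. The first inequality in \eqref{eq:hyp} reads
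$QQ^*\leq M_1^2Q^*Q$. Inversion reverses the order of positive operators, so
$\|(Q^{-1})^*x\|\leq M_1\|Q^{-1}x\|$ for all $x$. Since $R(\xi)-R(\eta)=(\eta-\xi)Q^{-1}$, we obtain
\[
\|v(\xi)-v(\eta)\|\leq M_1\|u(\xi)-u(\eta)\|\qquad(\xi,\eta\in\partial\Omega).
\]
The functions $u$ and $v$ are harmonic in each component of the complement of $\partial\Omega$ in the Riemann sphere.
We apply Lemma \ref{lem:douglas} in each component. For the one containing $\infty$ we first make a M\"obius change of variable,
which preserves Dirichlet integrals. Adding the results and using Lemma \ref{lem:energy}, we get the first of the inequalities
\begin{equation}\label{eq:comp}
\|x\|_-\leq M_1\|x\|_+,\qquad\|x\|_+\leq M_2\|x\|_- .
\end{equation}
The second is obtained in the same way.

Let $F=(f_{kl})$ be a $p\times p$ matrix function, holomorphic near $\overline\Omega$, with $\|F\|\leq1$ on $\Omega$, and let $T=F(A)$.
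For $x=(x_1,\dots,x_p)\in H^p$ we put $\|x\|_\pm^2=\sum_l\|x_l\|_\pm^2$, so that \eqref{eq:comp} still holds.
Then $\|x\|_+$ is the Hilbert--Schmidt norm of the map
\[
\Phi_x:L^2_a(\Omega)^p\to H,\qquad g=(g_1,\dots,g_p)\mapsto\sum_lg_l(A)x_l .
\]
Regarding $g$ as a row vector, we have $\Phi_{Tx}(g)=\Phi_x(gF)$, and $g\mapsto gF$ is a contraction of $L^2_a(\Omega)^p$.
Hence $\|Tx\|_+\leq\|x\|_+$. The same argument for $A^*$ and $F(\bar z)^*$ gives $\|T^*x\|_-\leq\|x\|_-$. Together with \eqref{eq:comp}, this gives
\[
\|T^*Tx\|_+\leq M_2\|T^*Tx\|_-\leq M_2\|Tx\|_-\leq M_1M_2\|Tx\|_+\leq M_1M_2\|x\|_+ .
\]
The norm $\|\cdot\|_+$ is equivalent to the original one, so the spectral radius of $T^*T$ is at most $M_1M_2$.
As $T^*T$ is self-adjoint for the original inner product, we conclude that
\begin{equation}\label{eq:smooth}
\|F(A)\|^2\leq M_1M_2 .
\end{equation}

It remains to pass to a general compact set $X$. Given $\delta>0$, choose a smooth function $\psi$ equal to $1$ on $X$ and supported in
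$\{z:\dist(z,X)<\delta\}$. Let $\Omega=\{\psi>c\}$, where $c\in(0,1)$ is a regular value of $\psi$. Then $\Omega$ is a set of the type considered above,
it contains $X$, and $\partial\Omega$ does not meet $X$. We apply \eqref{eq:smooth} to $F/\sup_\Omega\|F\|$ and let $\delta\to0$.

Finally, suppose that $\Sp(A)$ lies in the interior of $X$ and that \eqref{eq:hyp} is known only on $\partial X$.
Each point of $\partial\Omega$ is within $\delta$ of $\partial X$. By the uniform continuity of $q(A)^*q(A)^{-1}$ and of its inverse
as functions of $(\xi,\eta)$, the inequalities \eqref{eq:hyp} hold on $\partial\Omega$ with constants tending to $M_1$ and $M_2$ as $\delta\to0$.
The same conclusion follows. \qed

\medskip
\noindent{\em Remark}: After \eqref{eq:comp}, the hypothesis was not used again. So for any matrix $A$ and any $\Omega$ as above, we may form
\[
G_+=\sum_je_j(A)^*e_j(A),\qquad G_-=\sum_je_j(A)e_j(A)^* .
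\]
Then $\overline\Omega$ is a complete $K$-spectral set, where $K^4$ is the ratio of the largest to the smallest eigenvalue of $G_+^{-1}G_-$.
This bound equals $1$ for every normal matrix.

\medskip
\noindent{\em Remark}: Norms like $\|\cdot\|_+$ go back to Rota \cite{rota}, and the use of the spectral radius of $T^*T$ is the argument of
Krein and Lax for symmetrizable operators \cite{lax}. Putinar and Tsikalas \cite{PT} also work with sums of the form $\sum_je_j(A)Ye_j(A)^*$,
under a different hypothesis of accretivity. The step that removes the geometry here is the comparison of the two norms through
Lemmas \ref{lem:energy} and \ref{lem:douglas}.

\section{Estimates of $M_1$ and $M_2$}
Condition \eqref{eq:hyp} involves two points, but it follows from conditions at each point separately. For $z\notin\Sp(A)$ we define
\[
\theta(z):=\max\big(\|D\,R(z)^2\|,\ \|R(z)^2D\|\big).
\]

\begin{lemma}\label{lem:M}
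Let $\xi,\eta\notin\Sp(A)$ and $q(z)=(z-\xi)(z-\eta)$.
\begin{enumerate}
\item If $\|R(\xi)\|,\|R(\eta)\|\leq1/\epsilon$, then \eqref{eq:hyp} holds with $M_1=M_2=1+2\|D\|/\epsilon^2$.
\item If $\theta(\xi),\theta(\eta)\leq\tau$, then \eqref{eq:hyp} holds with $M_1=M_2=(1+\tau)^2(1+3\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The assumptions are unchanged when $(A,\xi,\eta)$ is replaced by $(A^*,\bar\xi,\bar\eta)$, so it is enough to estimate $M_1$.
Put $B_1=\xi I-A$ and $B_2=\eta I-A$. Then $q(A)=B_1B_2=B_2B_1$ and $B_j^*B_k-B_kB_j^*=D$ for all $j,k$.

1. By scaling we may take $\epsilon=1$. With $d=\|D\|$ we have
\begin{equation}\label{eq:one}
\|B_j^*y\|^2\leq\|B_jy\|^2+d\|y\|^2\qquad(y\in H).
\end{equation}
Suppose that $\|B_1B_2x\|=1$, so that $\|x\|,\|B_1x\|,\|B_2x\|\leq1$. By \eqref{eq:one}, both $\|B_2^*x\|^2$ and $\|B_2^*B_1x\|^2$ are at most $1+d$.
Hence $\|B_1B_2^*x\|\leq\sqrt{1+d}+d$. Using \eqref{eq:one} once more, and $\sqrt{1+d}\leq1+d/2$,
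\[
\|B_1^*B_2^*x\|^2\leq(\sqrt{1+d}+d)^2+d(1+d)\leq1+4d+3d^2\leq(1+2d)^2 .
\]

2. Put $t=1+\tau$. Let $B$ be either of $B_1,B_2$, and write $R=B^{-1}$ and $V=B^*R$. Then
\[
V^*V=I-R^*DR,\qquad (V^{-1})^*V^{-1}=I+RDR^* .
\]
The self-adjoint operator $R^*DR$ has the same spectral radius as $DRR^*=DR^2V^{-1}$, so its norm is at most $\tau\|V^{-1}\|$.
Likewise $RDR^*$ has the same spectral radius as $DR^*R=(R^2D)^*V$, so its norm is at most $\tau\|V\|$.
Thus $w=\max(\|V\|,\|V^{-1}\|)$ satisfies $w^2\leq1+\tau w$, which implies $w\leq t$. In particular
\begin{equation}\label{eq:first}
\|B_j^*y\|\leq t\|B_jy\|\qquad(y\in H).
\end{equation}

Next let $\|x\|=1$ and $y=B_1^{-2}B_2^{-2}Dx$. Then $\|B_j^2y\|\leq\tau$ for $j=1,2$. By \eqref{eq:first},
\[
\|B_jy\|^2=\langle B_j^*B_jy,y\rangle\leq t\tau\|y\| .
\]
Since $B_1-B_2=(\xi-\eta)I$, it follows that $|\xi-\eta|\,\|y\|^{1/2}\leq2\sqrt{t\tau}$, and then that $|\xi-\eta|\,\|B_1y\|\leq2t\tau$. Therefore
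\[
\|q(A)^{-1}Dx\|=\|B_1B_2y\|\leq\|B_1^2y\|+|\xi-\eta|\,\|B_1y\|\leq3t\tau .
\]
Applying this to $A^*$ and taking adjoints gives $\|Dq(A)^{-1}\|\leq3t\tau$. Finally, for any $x\in H$, two uses of \eqref{eq:first} give
\[
\|B_1^*B_2^*x\|\leq t\|B_1B_2^*x\|\leq t\big(\|B_2^*B_1x\|+\|Dx\|\big)\leq t^2(1+3\tau)\|q(A)x\| .\qedhere
\]
\end{proof}

\section{Examples}
\subsection{Pseudospectra}
Theorem \ref{th} and part 1 of Lemma \ref{lem:M} give the following.

\begin{theorem}\label{th:pseudo}
For every bounded operator $A$ and every $\epsilon>0$, the set $\Lambda_\epsilon(A)$ is a complete $K$-spectral set for $A$ with
\[
K=1+\frac{2\,\|A^*A-AA^*\|}{\epsilon^2}.
\]
\end{theorem}

As an illustration, let $A=U+V$, where $U$ is the cyclic shift of order $n$ and $V={\rm diag}(a(j/n))$. Here $a$ is a $1$-periodic
complex function with Lipschitz constant $\ell>0$. Then $D=(U^*V-VU^*)+(V^*U-UV^*)$ has norm at most $2\ell/n$.
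For $\epsilon=2\sqrt{\ell/n}$ the pseudospectrum is therefore a complete $2$-spectral set, for every $n$.
The Cauchy bound for the same set is $L_\epsilon\sqrt{n/\ell}/(4\pi)$.

\subsection{A set which adapts to the local departure from normality}
A single value of $\epsilon$ is wasteful when different parts of the spectrum have different scales. For $\tau>0$, define
\[
\Sigma_\tau(A):=\Sp(A)\cup\{z\notin\Sp(A):\theta(z)\geq\tau\}.
\]
This set is compact, since $\theta$ is continuous off the spectrum and tends to $0$ at infinity.
Theorem \ref{th} and part 2 of Lemma \ref{lem:M} give the following.

\begin{theorem}\label{th:sigma}
For every bounded operator $A$ and every $\tau>0$, the set $\Sigma_\tau(A)$ is a complete $K$-spectral set for $A$ with $K=(1+\tau)^2(1+3\tau)$.
\end{theorem}

As with the numerical range, the constant does not depend on $A$, and $\Sigma_\tau(aA+bI)=a\Sigma_\tau(A)+b$ for $a\neq0$. In addition,
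\[
\Sigma_\tau(A_1\oplus A_2)=\Sigma_\tau(A_1)\cup\Sigma_\tau(A_2),
\]
with no convex hull taken. If $A$ is normal, then $\Sigma_\tau(A)=\Sp(A)$. Otherwise $\Sigma_\tau(A)\subset\Lambda_\epsilon(A)$ with
$\epsilon^2=\|D\|/\tau$, and it can be much smaller. For example, let $J$ be the nilpotent Jordan block of order $2$, for which $\Sigma_1(J)\subset\{|z|\leq2\}$.
If $A$ is a finite direct sum of blocks $\lambda_j(I+cJ)$, then $\Sigma_1(A)$ lies in the union of the disks $|z-\lambda_j|\leq2|c\lambda_j|$,
however widely the $|\lambda_j|$ vary.

\subsection{Perturbations of a normal operator}
If $A=N+E$ with $N$ normal, then $\|D\|$ can be of order $\|N\|\,\|E\|$. The dependence on $\|N\|$ can be removed by a similarity,
which we construct by the method of Friedrichs \cite{fried}.

\begin{theorem}\label{th:normal}
If $N$ is normal and $\|A-N\|\leq\beta$, then $\Lambda_\epsilon(A)$ is a complete $K$-spectral set for $A$ with $K=2+832\,\beta^2/\epsilon^2$.
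\end{theorem}

\begin{proof}
We may assume $\beta>0$. Let $E=A-N$. Consider the maps $\delta Y=NY-YN$ and $\delta_*Y=N^*Y-YN^*$ on the bounded operators; they commute because $N$ is normal.
For $k\in\C$, the map $\alpha_k=\exp(k\delta_*-\bar k\delta)$ is conjugation by the unitary operator $\exp(kN^*-\bar kN)$, so it is an isometry.
Expanding in powers of $k$ and $\bar k$, we find for $s>0$
\[
P_s:=e^{-s\delta\delta_*}=\frac1{\pi s}\int_\C\alpha_k\,e^{-|k|^2/s}\,d^2k .
\]
Since $\partial\alpha_k/\partial k=\delta_*\alpha_k$, an integration by parts gives
\[
\delta_*P_s=\frac1{\pi s^2}\int_\C\bar k\,\alpha_k\,e^{-|k|^2/s}\,d^2k .
\]
Hence $\|P_s\|\leq1$ and $\|\delta_*P_s\|\leq s^{-1/2}$. We fix $s=(12\beta)^{-2}$, and put $P=P_s$ and $\Gamma=\int_0^s\delta_*P_\sigma\,d\sigma$. Then
\[
\delta\Gamma Y=Y-PY,\qquad\|\Gamma\|\leq\frac1{6\beta},\qquad\|\delta_*P\|\leq12\beta .
\]
The map $Y\mapsto E-E\,(\Gamma Y)+(\Gamma Y)(PY)$ sends the ball $\|Y\|\leq2\beta$ into itself, with Lipschitz constant at most
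$\frac16+\frac13+\frac13<1$. Let $Y$ be its fixed point, and set $W=-\Gamma Y$ and $E'=PY$. Then $Y=E+EW-WE'$ and $NW-WN=E'-Y$. These two relations give
\[
A(I+W)=(I+W)A',\qquad A':=N+E' .
\]
As $\|W\|\leq1/3$, the condition number of $I+W$ is at most $2$. In particular $\Lambda_{\epsilon/2}(A')\subset\Lambda_\epsilon(A)$. Moreover,
\[
\|A'^*A'-A'A'^*\|\leq2\|\delta_*E'\|+\|E'\|^2\leq48\beta^2+4\beta^2=52\beta^2 .
\]
Theorem \ref{th:pseudo}, applied to $A'$ with $\epsilon/2$, gives the constant $2(1+416\,\beta^2/\epsilon^2)$ for $A$.
\end{proof}

\subsection{Neighborhoods of a complete $K$-spectral set}
The Bauer--Fike theorem locates the eigenvalues of a perturbed diagonalizable matrix. The next result does the same for the functional calculus,
starting from any compact complete $K$-spectral set. We write $X_r=\{z:\dist(z,X)\leq r\}$.

\begin{theorem}\label{th:stable}
Let $X$ be a compact complete $K$-spectral set for $A$, and let $E$ be an operator with $\beta:=K\|E\|<r$. Then $X_r$ is a complete $K'$-spectral set for $A+E$ with
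\[
K'=K\Big(2+\frac{832\,\beta^2}{(r-\beta)^2}\Big).
\]
\end{theorem}

\begin{proof}
We use the theorems of Paulsen and Arveson \cite[Theorem 9.1 and Corollary 7.8]{paulsen}. They provide an invertible $S$ with $\|S\|\,\|S^{-1}\|\leq K$,
and a normal operator $N$ on a Hilbert space containing $H$, with $\Sp(N)\subset\partial X$, such that $A_0=S^{-1}AS$ satisfies
$f(A_0)=P_Hf(N)|_H$ for all rational $f$ with poles off $X$. Here $P_H$ is the orthogonal projection onto $H$.

Let $E_0=S^{-1}ES$ and $A_1=N+E_0P_H$, so that $\|A_1-N\|\leq\beta$. If $\dist(z,X)>\beta$, the Neumann series converge and give
\[
P_H(zI-A_1)^{-1}|_H=(zI-A_0-E_0)^{-1},\qquad\|(zI-A_1)^{-1}\|\leq\frac1{\dist(z,X)-\beta}.
\]
By the first relation and the Cauchy formula, $F(A_0+E_0)$ is a compression of $F(A_1)$ for every matrix function $F$ holomorphic near $X_r$.
By the second, $\Lambda_{r-\beta}(A_1)\subset X_r$. We apply Theorem \ref{th:normal} to $A_1$ and undo the similarity $S$.
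\end{proof}

\subsection{Limits of the bounds}
\begin{theorem}\label{th:sharp}
\begin{enumerate}
\item For every $\gamma\in(0,1)$ and $C>0$ there are a matrix $A$, a normal matrix $N$ and $\epsilon>0$ such that $\Lambda_\epsilon(A)$ is not a $K$-spectral set for $A$ with
\[
K=C\Big(1+\frac{\|D\|+\|A-N\|^2}{\epsilon^2}\Big)^\gamma .
\]
\item For every $M>1$ and $K\geq1$ there are a matrix $A$ and a finite union $X\supset\Sp(A)$ of disjoint closed disks such that
\[
M^{-1}\|(zI-A)x\|\leq\|(zI-A)^*x\|\leq M\|(zI-A)x\|
\]
for all $x$ and all $z\notin X$, but $X$ is not a $K$-spectral set for $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both examples are truncations of a differential operator on the torus $\mathbb T^2=(\R/2\pi\Z)^2$. The operator $N=-i\partial_1+\partial_2$ is normal on $L^2(\mathbb T^2)$.
Its eigenfunctions are $w_\lambda(y)=e^{i(\lambda_1y_1+\lambda_2y_2)}$, with eigenvalues $\lambda=\lambda_1+i\lambda_2\in\Z[i]$.
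For a smooth real function $\phi$, put $b=N\phi$, so that $|b|=|\nabla\phi|$, and let
\[
L:=e^{-\phi}Ne^{\phi}=N+b .
\]
Let $Q_n$ be the orthogonal projection onto the span of the $w_\lambda$ with $|\lambda|\leq n$, and let $A_n$ be the compression of $L$ to this span.
We write $\osc\phi=\max\phi-\min\phi$ and $C_\lambda=\{z:|z-\lambda|=1/3\}$.

{\bf A lower bound.} Let $\mathcal F\subset\Z[i]$ be finite and $a\in\mathbb T^2$. Let $f$ equal $w_\lambda(a)$ inside $C_\lambda$ for each $\lambda\in\mathcal F$,
and $0$ outside these circles. As $\mathcal F$ increases to $\Z[i]$, the operator $f(L)$ tends strongly to $u\mapsto e^{-\phi}\,(e^\phi u)(\cdot+a)$.
For a suitable $a$ this limit has norm $e^{\osc\phi}$. We can therefore fix $a$ and $\mathcal F$ with $\|f(L)\|>\frac12e^{\osc\phi}$.

The operator $L_n=N+Q_nbQ_n$ is the direct sum of $A_n$ and a part of $N$. For $z\in C_\lambda$,
\[
zI-L_n=(zI-N)\big(I-Q_n(zI-N)^{-1}b\,Q_n\big).
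\]
Since $(zI-N)^{-1}b$ is compact, the resolvent of $L_n$ converges in norm to that of $L$, uniformly on the circles $C_\lambda$, $\lambda\in\mathcal F$.
For large $n$ we thus have $\|f(A_n)\|>\frac12e^{\osc\phi}$, and on these circles
\begin{equation}\label{eq:res}
\|(zI-A_n)^{-1}\|\leq\|(zI-L)^{-1}\|+1 .
\end{equation}
As $|f|\leq1$, every $K$-spectral set for $A_n$ which avoids these circles has
\begin{equation}\label{eq:low}
K>\tfrac12e^{\osc\phi}.
\end{equation}

{\bf Part 1.} Fix $\alpha\in(\gamma,1)$, two distinct points $p_\pm\in\mathbb T^2$, and a smooth function $0\leq\chi\leq1$ supported in the unit disk, with $\chi(0)=1$.
For small $r>0$, take
\[
\phi(y)=\alpha\log(1/r)\Big(\chi\big(\tfrac{y-p_+}r\big)-\chi\big(\tfrac{y-p_-}r\big)\Big).
\]
Then $e^{\osc\phi}=r^{-2\alpha}$. Also $e^{\pm\phi}\leq1+h_\pm$, where $h_\pm$ equals $r^{-\alpha}$ on the disk $|y-p_\pm|<r$ and $0$ elsewhere.
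The norms of $h_\pm$ in $L^{2/\alpha}$ do not depend on $r$.

We claim that $\|(zI-L)^{-1}\|\leq c$ on all the circles $C_\lambda$, with $c$ independent of $r$. Conjugating by $w_\lambda$, we may assume $\lambda=0$.
Put $R_0=(zI-N)^{-1}$. It suffices to bound $(1+h_-)R_0(1+h_+)$. Both $R_0$ and $R_0^*$ map $L^2$ boundedly into $H^1$, which embeds in $L^{2/(1-\alpha)}$.
By H\"older's inequality, $h_-R_0$ and $R_0h_+$ are bounded independently of $r$. If $\zeta$ is a fixed smooth function equal to $1$ near $p_-$ and to $0$ near $p_+$, then
\[
h_-R_0h_+=h_-(\zeta R_0-R_0\zeta)h_+=-(h_-R_0)(N\zeta)(R_0h_+),
\]
which is bounded as well. This proves the claim.

Take $\epsilon=1/(c+2)$. By \eqref{eq:res}, $\Lambda_\epsilon(A_n)$ avoids the circles $C_\lambda$, $\lambda\in\mathcal F$, so by \eqref{eq:low} its constant exceeds $\frac12r^{-2\alpha}$.
On the other hand, the distance from $A_n$ to the compression of $N$, which is normal, is at most $\|b\|_\infty$. Moreover
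$\|A_n^*A_n-A_nA_n^*\|\leq2\|N^*b\|_\infty+\|b\|_\infty^2$. Both $\|b\|_\infty^2$ and $\|N^*b\|_\infty$ are $O(r^{-2}\log^2r)$.
Since $\alpha>\gamma$, part 1 follows on letting $r\to0$.

{\bf Part 2.} Fix a small $\kappa>0$. Because $\int_0^{1/2}dr/(r\log(1/r))=\infty$, there are smooth functions $\phi$ supported in $|y|<1/2$,
with arbitrarily large oscillation, such that
\[
|\nabla\phi(y)|\leq\frac{\kappa}{|y|\log(1/|y|)} .
\]
We use the Hardy--Leray inequality
\[
\int_{|y|<1/2}\frac{|u|^2}{|y|^2\log^2|y|}\,d^2y\leq c_0\|u\|_{H^1(\mathbb T^2)}^2 .
\]
Applying it to $\bar w_\lambda u$, where $\lambda$ is a lattice point nearest to $z$, we get
\[
\|bu\|\leq c_1\kappa\,\|(I+|zI-N|)u\|\qquad(z\in\C),
\]
with an absolute constant $c_1$. Let $X$ be the union of the disks $|z-\lambda|\leq1/4$ with $\lambda\in\Z[i]$ and $|\lambda|\leq n$.
For $z\notin X$ and $u$ in the range of $Q_n$, it follows that
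\[
\|\bar bu\|=\|bu\|\leq5c_1\kappa\,\|(zI-N)u\|=5c_1\kappa\,\|(zI-N)^*u\| .
\]
Hence $\|(zI-A_n)u\|$ and $\|(zI-A_n)^*u\|$ both lie between $1-5c_1\kappa$ and $1+5c_1\kappa$ times $\|(zI-N)u\|$.
For $\kappa$ small enough, depending only on $M$, this gives $\Sp(A_n)\subset X$ and the required inequalities.
The set $X$ avoids all the circles $C_\lambda$, so \eqref{eq:low} applies, and $\osc\phi$ is as large as we please.
\end{proof}

By part 1 and Lemma \ref{lem:M}, the constant $\sqrt{M_1M_2}$ in Theorem \ref{th} cannot be replaced by a multiple of a smaller power of itself.
We do not know whether the cubic growth in $\tau$ in Theorem \ref{th:sigma} is necessary.

\section{Applications}
{\bf GMRES.} Let ${\bf r}_k$ be the residual after $k$ steps of GMRES for $A{\bf x}={\bf b}$. Theorem \ref{th:pseudo} gives, for every $\epsilon>0$,
\[
\frac{\|{\bf r}_k\|}{\|{\bf r}_0\|}\leq\Big(1+\frac{2\|A^*A-AA^*\|}{\epsilon^2}\Big)\min\Big\{\max_{z\in\Lambda_\epsilon(A)}|p(z)|:\deg p\leq k,\ p(0)=1\Big\}.
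\]
There is a corresponding bound on $\Sigma_\tau(A)$, with the constant $(1+\tau)^2(1+3\tau)$. Both can be used when the numerical range contains the origin.
For normal $A$, the second reduces to the classical eigenvalue bound as $\tau\to0$. For a perturbed coefficient matrix, Theorem \ref{th:stable}
gives a bound on a neighborhood of any complete $K$-spectral set of the unperturbed matrix, without the contour length that appears in \cite{SEM}.

\medskip
\noindent{\bf Stability of time stepping.} Let $r$ be a rational function with $|r|\leq1$ on $\Lambda_\epsilon(A)$.
Then $\|r(A)^k\|\leq1+2\|D\|/\epsilon^2$ for all $k\geq0$, whatever the dimension and the shape of the stability region.

\medskip
\noindent{\bf Block diagonalization.} Suppose that $\Lambda_\epsilon(A)$ is the union of disjoint compact sets $X_1,\dots,X_m$, and let $K$ be the constant of
Theorem \ref{th:pseudo} or of Theorem \ref{th:normal}. By Paulsen's theorem there is an $S$ with $\|S\|\,\|S^{-1}\|\leq K$ such that $\Lambda_\epsilon(A)$ is a $1$-spectral set for $S^{-1}AS$.
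The Riesz projections of $S^{-1}AS$ associated with the $X_j$ then have norm at most $1$, so they are orthogonal projections.
Thus $A$ is block diagonalized by a similarity whose condition number is bounded independently of $m$ and of the dimension.
For perturbations of self-adjoint operators, with the spectrum split along the real line, the corresponding unconditional basis property was proved by Motovilov and Shkalikov \cite{MS}.

\end{document}
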